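# Privacy Amplification via Shuffling: A Short Proof of the Corrected Variation-Ratio Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variation-ratio theorem of Wang et al. bounds the privacy loss of shuffled messages using a likelihood-ratio bound $p$, a total variation bound $\beta$ and a blanket ratio $q$. Its published proof is known to have a gap. We show that the statement itself is false, so it cannot be proved at full strength: it fails for two users running four-option randomized response. We then prove the best possible bound under the same hypotheses, by applying one chord inequality to the privacy blanket. It follows that the published bound holds exactly when $\beta=0$ or $\beta\ge\min\{\frac{p-1}{p+1},q-1\}$. The published asymptotic guarantee and the $\tilde O(n)$ evaluation time remain valid. The same inequality proves the stronger clone bound for adaptive randomizers, which Feldman, McMillan and Talwar left as a conjecture.

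## 1 Introduction

In the shuffle model of differential privacy [2, 4, 5], users randomize their own data and a shuffler hides who sent which message. Anonymity makes the collection more private than any one message. How much noise the users need depends on how accurately this amplification is bounded.

The main tools are the privacy blanket [1] and the clone reductions [6, 7]. Building on them, Wang et al. [12] proposed one bound for locally private (LDP), metric-private and multi-message protocols. Their main theorem [12, Theorem 4.1, in general form Theorem 4.7] says that every protocol with parameters $(p,\beta,q)$ is at least as private as an explicit protocol on three symbols.

That proof inherits an error from [7], as noted in [10, 11]. This raises two questions: when is the theorem true, and what do its hypotheses imply in general?

### 1.1 Our Contributions

First, we determine the exact worst case under the hypotheses of [12]. It is a protocol on four symbols (Theorem 4.1). The proof consists of three short lemmas. It compares two real random variables, each describing a single message, and needs no computation with binomial coefficients.

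Second, we settle the published statement (Theorem 4.2). **We do not prove it for all parameters, because it is false.** We prove it for every parameter choice at which it is true, and give a counterexample for every other choice.

Third, we extend the bound to adaptive randomizers (Theorem 6.1). This restores [7, Theorem 3.1] in its original generality.

### 1.2 Organization

Sections 2 and 3 cover earlier work and notation. Section 4 states and proves the upper bounds. Section 5 gives the counterexamples, and Section 6 treats composition. Secondary proofs are in the appendices.

## 2 Related Work

**Privacy blankets.** Balle et al. [1] extract a component common to all users and bound the divergence by the expected positive part of an i.i.d. sum [1, Lemma 5.3]. Su et al. [10] and Takagi and Liew [11] develop this bound for individual randomizers. Our Lemmas 4.5 and 4.6 are this known argument, reproved for completeness.

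**Clone reductions.** The idea of building the common component from the victim's two output laws is due to Feldman et al. [6, 7]. The errata to [7] restricts their stronger bound to a subclass of randomizers and conjectures the general case. It also introduces a four-symbol reduction whose weights depend on the randomizer. Su et al. [10] point out that no monotonicity was known for that reduction, which prevented a uniform bound. Lemma 4.7 supplies the missing comparison.

**The variation-ratio framework.** The parameters $(p,\beta,q)$ come from [12]. Our chord inequality is an analytic form of their mixture decomposition, and we reuse their thinning map and their method of summing binomial tails. The gap in their Lemma 4.5 was reported in [10, 11], and its discovery is not ours.

**Extremal bounds.** Bounding a convex function by a chord, and replacing independent summands one at a time, are standard techniques for the convex order [8]. Shvets [9, Appendix D] gives a randomized-response envelope for homogeneous datasets and shows that it does not extend to arbitrary neighbors. To our knowledge, Lemma 4.7 and Theorems 4.1, 4.2 and 6.1 have not been proved before.

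## 3 Preliminaries

We identify laws with their densities with respect to a common measure, and write $x_+=\max\{x,0\}$. Message spaces are standard Borel.

**Definition 3.1 (Hockey-stick divergence).** For $\lambda=e^\epsilon>0$, let
$$D_\lambda(P\|Q)=\int(P-\lambda Q)_+ .$$
The laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if this is at most $\delta$ in both orders.

A pair $(U,V)$ is a *post-processing* of $(P,Q)$ if one randomized map sends $P$ to $U$ and $Q$ to $V$. A divergence $D$ satisfies the *data-processing inequality* if this implies $D(U\|V)\le D(P\|Q)$. Every $D_\lambda$ does. We use the following classical converse only to pass from $D_\lambda$ to other divergences.

**Theorem 3.2 (Blackwell [3]).** If $D_\lambda(U\|V)\le D_\lambda(P\|Q)$ for every $\lambda>0$, then $(U,V)$ is a post-processing of $(P,Q)$.

### 3.1 The Shuffle Model of Differential Privacy

There are $n\ge2$ users with independent randomizers $\mathcal R_i$ taking values in $\mathbb Y$. User 1, the victim, holds $x_1^0$ or $x_1^1$. Let $u$, $v$ and $w_i$ be the laws of $\mathcal R_1(x_1^0)$, $\mathcal R_1(x_1^1)$ and $\mathcal R_i(x_i)$ for $i\ge2$. Let $M_0$ and $M_1$ be the two laws of the uniformly permuted list of messages.

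We write $\mathcal S(u;w)$ for the law of the shuffled list when the victim samples from $u$ and every other user samples from $w$.

## 4 The Variation-ratio Framework

Fix $p>1$, $\beta\in[0,\frac{p-1}{p+1}]$ and $q\ge1$. The $(p,\beta)$-variation and $q$-ratio properties of [12] say that, for all inputs,
$$u\le pv,\qquad v\le pu,\qquad \tau:=\tfrac12\int|u-v|\le\beta,\qquad w_i\ge\frac{\max\{u,v\}}{q}.\tag{H}$$
Our proofs use (H) only for the inputs at hand. Put
$$\alpha=\frac{\beta}{p-1},\quad \gamma=1-(p+1)\alpha,\quad r=\frac{p\alpha}{q},\quad s=\frac\gamma q,\quad z=1-\frac{1+\beta}{q},$$
so that $2r+s+z=1$. For $\beta\le q-1$, define three laws:

| symbol | $0$ | $1$ | $2$ | $\bot$ |
|---|---|---|---|---|
| $\hat u$ | $p\alpha$ | $\alpha$ | $\gamma$ | $0$ |
| $\hat v$ | $\alpha$ | $p\alpha$ | $\gamma$ | $0$ |
| $\hat w$ | $r$ | $r$ | $s$ | $z$ |

The *four-symbol pair* is $\hat P_\beta=\mathcal S(\hat u;\hat w)$ and $\hat Q_\beta=\mathcal S(\hat v;\hat w)$.

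The *three-symbol pair* $(P_\beta,Q_\beta)$ merges $2$ with $\bot$. It uses the laws $(p\alpha,\alpha,\gamma)$, $(\alpha,p\alpha,\gamma)$ and $(r,r,1-2r)$, and is defined whenever $2r\le1$. It is equivalent to the pair $(P^q_{p,\beta},Q^q_{p,\beta})$ of [12], which records the numbers of zeros and ones. The main theorem of [12] claims that (H) implies
$$D(M_0\|M_1)\le D(P_\beta\|Q_\beta).\tag{W}$$
Their Theorem 4.1 is the case $D=D_\lambda$, with the right side written as in (2) below. Their Theorem 4.7 allows any $D$ satisfying the data-processing inequality.

### 4.1 Main Results

**Theorem 4.1 (Sharp divergence upper bound).** Assume (H) and let $b=\min\{\beta,q-1\}$. Every $D$ satisfying the data-processing inequality obeys
$$D(M_0\|M_1)\le D(\hat P_b\|\hat Q_b).$$
For every $n,p,\beta,q$, some randomizers satisfying (H) attain equality for all $D$.

**Theorem 4.2 (Exact range of the published bound).** Suppose $2r\le1$.

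1. If $\beta=0$ or $\beta\ge\min\{\frac{p-1}{p+1},q-1\}$, then (H) implies (W) for every $D$ satisfying the data-processing inequality.
2. Otherwise, some randomizers satisfying (H) violate (W) for every $D_\lambda$ with $\frac{n}{n-1+1/p}<\lambda<p$.

So for $\beta>0$, the published bound holds precisely when its total variation hypothesis already follows from the hypotheses on $p$ and $q$.

To evaluate the two bounds, let
$$\Phi_c(x)=\mathbb P[\mathrm{Binom}(c,\tfrac12)\ge x],\qquad \ell(c,k)=\frac{(p\lambda-1)c+p(\lambda-1)k}{(\lambda+1)(p-1)},$$
$$F_c(x,y)=(p-\lambda)\alpha\,\Phi_c(x-1)+(1-p\lambda)\alpha\,\Phi_c(x)+(1-\lambda)\gamma\,\Phi_c(y).$$

**Theorem 4.3 (Divergence formulas).** Let $\beta>0$. If $\beta\le q-1$ and $(c,k,n-1-c-k)\sim\mathrm{Multinom}(n-1;2r,s,z)$, then
$$D_\lambda(\hat P_\beta\|\hat Q_\beta)=\mathbb E\,F_c\big(\ell(c+1,k),\,\ell(c,k+1)\big).\tag1$$
If $2r<1$ and $c\sim\mathrm{Binom}(n-1,2r)$, then
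$$D_\lambda(P_\beta\|Q_\beta)=\mathbb E\,F_c(low_{c+1},\,low_c),\tag2$$
where $low_c=\ell(c,\bar k_c)$ and $\bar k_c=\frac{(n-c)s}{1-2r}$.

Formula (2) is the expression in [12, Theorem 4.1]. It uses the deterministic value $\bar k_c$ where the correct bound has the random number of twos.

**Theorem 4.4 (Closed-form bound).** Assume (H), $\beta>0$, $\delta\in(0,1)$ and $rn\ge8\log(2/\delta)$. Then $M_0$ and $M_1$ are $(\epsilon,\delta)$-indistinguishable with
$$\epsilon=\log\Big(1+\beta\sqrt{\tfrac{32\log(2/\delta)}{rn}}\Big).$$

This is smaller than the value in [12, Theorem 4.3], under the same condition on $n$. Their rate $\tilde O(\sqrt{\beta(p-1)q/(pn)})$ is therefore valid. The proof is in Appendix A.

### 4.2 Proofs

**Lemma 4.5 (Divergence as an expectation).** Let $u,v$ be absolutely continuous with respect to a law $w$. Let $G_1,\dots,G_n$ be independent copies of $G=\frac{u-\lambda v}{w}(Y)$, where $Y\sim w$. Then
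$$D_\lambda\big(\mathcal S(u;w)\,\|\,\mathcal S(v;w)\big)=\tfrac1n\,\mathbb E\,(G_1+\dots+G_n)_+ .$$

*Proof.* The victim's position is uniform. So $\mathcal S(u;w)$ has density $\frac1n\sum_j \frac{u}{w}(y_j)$ with respect to $w^{\otimes n}$, and likewise for $v$. Hence $\mathcal S(u;w)-\lambda\mathcal S(v;w)$ has density $\frac1n\sum_jG_j$. ∎

Now assume (H), and let $m=\max\{u,v\}$, which has integral $1+\tau$. Integrating $w_i\ge m/q$ gives $\tau\le q-1$. From here on, $w$ is the law equal to $m/q$ on $\mathbb Y$, with the remaining mass $1-\frac{1+\tau}q$ on a new symbol $\bot$.

**Lemma 4.6 (Blanket reduction).** The pair $(M_0,M_1)$ is a post-processing of $(\mathcal S(u;w),\mathcal S(v;w))$.

*Proof.* Write $w_i=m/q+w(\bot)\nu_i$ with $\nu_i$ a law. User $i\ge2$ may sample from $w$ and, on obtaining $\bot$, resample from $\nu_i$.

Condition on the shuffled list before resampling. The victim never sends $\bot$, and the other users are exchangeable. So under either input, the senders of the $\bot$'s form a uniformly random tuple of distinct users from $\{2,\dots,n\}$. The post-processing draws such a tuple and resamples accordingly. ∎

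Let $G$ and $\hat G$ be the variables of Lemma 4.5 for $(u,v,w)$ and $(\hat u,\hat v,\hat w)$. Both have mean $1-\lambda$. With probabilities $r,r,s,z$, the variable $\hat G$ takes the values
$$g_0=q(1-\lambda/p),\qquad g_1=q(1/p-\lambda),\qquad g_2=q(1-\lambda),\qquad 0 .$$

**Lemma 4.7 (One-message comparison).** If $\beta\le q-1$ and $1/p\le\lambda\le p$, then $\mathbb Ef(G)\le\mathbb Ef(\hat G)$ for every convex $f:\mathbb R\to\mathbb R$.

*Proof.* Since the means agree, we may subtract an affine function and assume $f(g_0)=f(g_1)=0$. Both $g_2$ and $0$ lie in $[g_1,g_0]$, so $f(g_2)\le0$ and $f(0)\le0$.

At a point of $\mathbb Y$ with $m>0$, put $\theta=\frac p{p-1}\cdot\frac{|u-v|}m$, which lies in $[0,1]$ by (H). Then $\min\{u,v\}/m=(1-\theta)+\theta/p$, so
$$G=\begin{cases}(1-\theta)g_2+\theta g_0&\text{if }u\ge v,\\ (1-\theta)g_2+\theta g_1&\text{if }u<v.\end{cases}$$
In both cases convexity gives $f(G)\le(1-\theta)f(g_2)$. Also $\int(1-\theta)m=1+\tau-\frac{2p\tau}{p-1}$, and $G=0$ at $\bot$. Therefore
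$$\mathbb Ef(G)\le\frac1q\Big(1-\frac{p+1}{p-1}\,\tau\Big)f(g_2)+\Big(1-\frac{1+\tau}q\Big)f(0).$$
The right side is nondecreasing in $\tau$, because $f(g_2),f(0)\le0$. At $\tau=\beta$ it equals $sf(g_2)+zf(0)=\mathbb Ef(\hat G)$. ∎

**Proof of Theorem 4.1.** Since $\tau\le q-1$, condition (H) holds with $b$ in place of $\beta$. So we may assume $\beta=b$. We claim that
$$D_\lambda(M_0\|M_1)\le\tfrac1n\,\mathbb E\Big(\sum_jG_j\Big)_+\le\tfrac1n\,\mathbb E\Big(\sum_j\hat G_j\Big)_+=D_\lambda(\hat P_\beta\|\hat Q_\beta).$$
The first and last steps follow from Lemmas 4.5 and 4.6.

For the middle step with $\lambda\in[1/p,p]$, replace each $G_j$ in turn by an independent $\hat G_j$. Given the sum $T$ of the other terms, the function $x\mapsto(x+T)_+$ is convex, so Lemma 4.7 applies. For $\lambda\notin[1/p,p]$, neither $G$ nor $\hat G$ changes sign, and both sides equal $(1-\lambda)_+$.

Theorem 3.2 extends the bound to every $D$. For equality, take two possible inputs, let $\mathcal R_1$ have laws $\hat u$ and $\hat v$ on them, and let every other randomizer always have law $\hat w$. These randomizers satisfy (H). ∎

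**Proof of Theorem 4.2(1).** If $\beta=0$, then $M_0=M_1$, and this pair is a post-processing of any pair.

Otherwise $b=\frac{p-1}{p+1}$ or $b=q-1$. At the parameter $b$, either the symbol $2$ or the symbol $\bot$ never occurs. So $(\hat P_b,\hat Q_b)$ is $(P_b,Q_b)$ up to renaming.

Finally, turn each $0$ and each $1$ into the merged symbol, independently with probability $1-b/\beta$. This multiplies $\alpha$ and $r$ by $b/\beta$, so it maps $(P_\beta,Q_\beta)$ to $(P_b,Q_b)$. Theorem 4.1 now gives (W). ∎

**Proof of Theorem 4.3.** A list with $a$ zeros, $c-a$ ones and $k$ twos has
$$\sum_j\hat G_j=ag_0+(c-a)g_1+kg_2=(g_0-g_1)\big(a-\ell(c,k)\big).$$
So the divergence is $\hat P_\beta(E)-\lambda\hat Q_\beta(E)$ for the event $E=\{a\ge\ell(c,k)\}$.

Now let $c,k$ count only the other users' messages, and condition on them. If the victim sends $0$, $1$ or $2$, then $E$ has probability
$$\Phi_c(\ell(c+1,k)-1),\qquad \Phi_c(\ell(c+1,k)),\qquad \Phi_c(\ell(c,k+1)),$$
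respectively. Weighting these by $\hat u-\lambda\hat v$ gives (1).

In the three-symbol pair, each merged symbol contributes $\frac{(1-\lambda)\gamma}{1-2r}=\frac{s}{1-2r}g_2$ to the sum. The event becomes $\{a\ge\ell(c,\bar k_c)\}$, and the same conditioning gives (2). ∎

### 4.3 Numerical Method for Upper Bounds

Fix $\zeta\in(0,1)$. By Hoeffding's inequality, with probability at least $1-\zeta$ both $c$ and $k$ in (1) lie within $\sqrt{n\log(4/\zeta)/2}$ of their means. The integrand lies in $[-\lambda,1]$, since it is one probability minus $\lambda$ times another.

Summing over this window and adding $\zeta$ therefore gives an upper bound with error at most $(1+\lambda)\zeta$. This takes $O(n\log(4/\zeta))$ evaluations of binomial tails.

## 5 Amplification Lower Bounds

We begin with a counterexample that can be checked by hand.

**Example 5.1 (Two users).** Both users run randomized response on $\{1,2,3,4\}$. They report the true value with probability $2/5$ and each other value with probability $1/5$. Then (H) holds with $p=q=2$ and $\beta=1/5$. Let $x_1^0=1$, $x_1^1=2$, $x_2=3$ and $\lambda=8/5$.

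The event that the multiset of messages is $\{1,1\}$ or $\{1,3\}$ has probability $7/25$ under $M_0$ and $4/25$ under $M_1$. Thus
$$D_\lambda(M_0\|M_1)\ge\frac7{25}-\frac85\cdot\frac4{25}=\frac3{125}.$$
In (2) we have $\alpha=r=1/5$, $\gamma=2/5$ and $low_c=(9c+4)/13$. The upper bound claimed in [12, Theorem 4.1] is therefore
$$\frac35\cdot\frac2{25}+\frac25\Big(\frac1{25}-\frac3{25}\Big)=\frac2{125}<\frac3{125}.$$

The general counterexamples rest on one observation. Merging outcomes strictly decreases $D_\lambda(P\|Q)$ if $P-\lambda Q$ has opposite signs on two outcomes that are merged.

**Proof of Theorem 4.2(2).** Here $r,s,z>0$. Take the extremal randomizers of Theorem 4.1, for which $(M_0,M_1)=(\hat P_\beta,\hat Q_\beta)$. Passing to $(P_\beta,Q_\beta)$ merges the lists $(0,\bot,\dots,\bot)$ and $(0,2,\dots,2)$. On these lists, $\sum_j\hat G_j$ equals
$$q(1-\lambda/p)\qquad\text{and}\qquad q\big(n-\lambda(n-1+1/p)\big).$$
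The first is positive and the second is negative throughout the stated interval. That interval is nonempty because $(n-1)(p-1)>0$. ∎

The failure also occurs for every population size with a standard randomizer shared by all users.

**Proposition 5.2 (Randomized response).** For all $n\ge2$, $d\ge4$ and $p>1$, randomized response on $d$ options with ratio $p$ violates (W) at its parameters $q=p$ and $\beta=\frac{p-1}{p+d-1}$.

*Proof.* Let the victim hold $1$ or $2$, and let everyone else hold $3$. Here $\alpha=r=\frac1{p+d-1}$, so merging the outputs $3,\dots,d$ gives $(P_\beta,Q_\beta)$.

Apply Lemma 4.5 with the other users' common law. On the lists $(1,3,\dots,3)$ and $(1,4,\dots,4)$, the sums are
$$p-\lambda-(n-1)\frac{\lambda-1}{p}\qquad\text{and}\qquad p-\lambda-(n-1)(\lambda-1).$$
They have opposite signs on the nonempty interval $\frac{p-1}n<\lambda-1<\frac{p(p-1)}{p+n-1}$. ∎

**Discussion on the published proof.** The post-processing in [12, Lemma 4.5] must decide whether the victim sent a merged symbol. Given unequal numbers of zeros and ones, the probability of this generally depends on the victim's input. Lemma 4.6 avoids that decision because the victim never sends $\bot$.

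When $ns$ is large, a small adjustment makes the published formula valid. Appendix B proves the following.

**Proposition 5.3 (Size of the error).** Assume (H) and $0<\beta<\min\{\frac{p-1}{p+1},q-1\}$. For $\lambda\ge1$ and $\xi\in(0,1)$, put $\lambda'=1+(1-\xi)(\lambda-1)$. Then
$$D_\lambda(M_0\|M_1)\le\frac{D_{\lambda'}(P_\beta\|Q_\beta)}{1-\xi}+e^{-(n-1)s\xi^2/3}.$$

## 6 Composition in the Shuffle Model

**Parallel composition.** Suppose every user picks an $\epsilon_0$-LDP randomizer from the same input-independent distribution. Let $\bar\beta$ be the mean of the randomizers' total variation bounds. By convexity of total variation, (H) holds with $p=q=e^{\epsilon_0}$ and $\beta=\bar\beta$. So the parallel composition theorem of [12] becomes correct once its pair is replaced by $(\hat P_{\bar\beta},\hat Q_{\bar\beta})$.

**Adaptive randomizers.** In the setting of [5, 7], the inputs are first ordered by a uniform permutation $\pi$. Round $j$ then outputs $y_j=\mathcal R^{(j)}(h_j,x_{\pi(j)})$, where $h_j=(y_1,\dots,y_{j-1})$.

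**Theorem 6.1 (Adaptive bound).** Suppose that at every history the output laws on $x_1^0,x_1^1,x_2,\dots,x_n$ satisfy (H). Then the two laws of $(y_1,\dots,y_n)$ obey the bound of Theorem 4.1.

The proof is in Appendix C. For arbitrary $\epsilon_0$-LDP randomizers, take $p=q=e^{\epsilon_0}$ and $\beta=\frac{p-1}{p+1}$. Then $\gamma=0$ and $r=\frac1{e^{\epsilon_0}+1}$, which gives exactly the pair in [7, Theorem 3.1]. That theorem therefore holds without the restriction imposed in the errata, as its authors conjectured.

## 7 Conclusion

The variation-ratio hypotheses have an exact worst case on four symbols, and one chord inequality identifies it. The published three-symbol bound holds only in the range given by Theorem 4.2. Elsewhere, formula (1) replaces it at comparable cost. Our bound is sharp over the class (H), although a particular randomizer may admit a smaller one.

## References

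[1] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019. arXiv:1903.02837.

[2] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.

[3] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24 (1953), 265–272.

[4] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[5] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.

[6] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021. arXiv:2012.12803.

[7] V. Feldman, A. McMillan, K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA 2023. Version with errata: arXiv:2208.04591.

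[8] M. Shaked, J. G. Shanthikumar. *Stochastic Orders.* Springer, 2007.

[9] A. Shvets. The critical Rényi order for sharp minimax channel design. arXiv:2603.21197, version of October 2026.

[10] P. Su, H. Cheng, P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. IEEE S&P 2026. arXiv:2504.07414.

[11] S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. PODS 2026. arXiv:2601.19154.

[12] S. Wang, Y. Peng, J. Li, Z. Wen, Z. Li, S. Yu, D. Wang, W. Yang. Privacy amplification via shuffling: Unified, simplified, and tightened. *PVLDB* 17(8), 2024. arXiv:2304.05007.

## Appendix A. Proof of Theorem 4.4

Let $L=\log(2/\delta)$ and $t=\lambda-1=\beta\sqrt{32L/(rn)}$. The condition on $n$ gives $t\le2\beta$. Write $G=A-tV$, where $A=(u-v)/w$ and $V=v/w$. By (H),
$$|A|\le\frac{q(p-1)}p=\frac\beta r,\qquad \mathbb E|A|\le2\beta,\qquad 0\le V\le q\le\frac1r,\qquad\mathbb EV=1.$$
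Hence $\mathbb EG=-t$ and $\mathbb EG^2\le2\,\mathbb EA^2+2t^2\,\mathbb EV^2\le12\beta^2/r$.

Put $\eta=tr/(16\beta^2)$, so that $\eta G\le1/8$. Since $e^x\le1+x+\frac23x^2$ for $x\le1/8$,
$$\mathbb Ee^{\eta G}\le\exp\big(-\eta t+8\eta^2\beta^2/r\big)=e^{-\eta t/2}=e^{-L/n}.$$
We have $x_+\le e^{\eta x-1}/\eta$ for all $x$, and $\eta n=2L/t\ge\log2$. Lemmas 4.5 and 4.6 then give
$$D_\lambda(M_0\|M_1)\le \frac{e^{-L}}{e\eta n}\le\delta.$$
Exchanging $u$ and $v$ gives the other order. ∎

## Appendix B. Proof of Proposition 5.3

By Theorem 4.1, it suffices to bound $D_\lambda(\hat P_\beta\|\hat Q_\beta)$. On a list with $a$ zeros, $c-a$ ones and $k$ twos, the densities in Lemma 4.5 give the likelihood ratio
$$\hat\Lambda=1+\frac{(p-1)(2a-c)}{a+p(c-a)+pk}.$$
The likelihood ratio $\Lambda$ of the merged list is the same expression with $\bar k_c$ in place of $k$.

Let $B=\{k<(1-\xi)\bar k_c\}$. Outside $B$ we have $(\hat\Lambda-\lambda)_+\le(\Lambda-\lambda')_+/(1-\xi)$. Integrating against $\hat Q_\beta$ gives the first term of the bound. The event $B$ contributes at most $\hat P_\beta(B)$.

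Condition on the set of $n-c$ users who sent $2$ or $\bot$. Each of them sent $2$ independently with probability at least $\rho=s/(1-2r)$. By the Chernoff bound, $B$ has conditional probability at most $e^{-\xi^2\rho(n-c)/2}$. Since $n-c$ stochastically dominates $\mathrm{Binom}(n-1,1-2r)$,
$$\hat P_\beta(B)\le\Big(1-(1-2r)\big(1-e^{-\xi^2\rho/2}\big)\Big)^{n-1}\le e^{-(n-1)s\xi^2/3}.$$
The last step uses $1-e^{-x}\ge2x/3$ on $[0,\frac12]$. ∎

## Appendix C. Proof of Theorem 6.1

As before, we may assume $\beta\le q-1$. At history $h$, let $m_h=\max\{u_h,v_h\}$ and write $w_{i,h}=m_h/q+z_h\nu_{i,h}$. The mass $z_h=1-\int m_h/q$ does not depend on $i$.

Enlarge the transcript by letting each user $i\ge2$ sign her output when it comes from $\nu_{i,h}$. Later randomizers ignore the signatures. Erasing them recovers the original transcript, so it suffices to bound the divergence of the enlarged one.

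Define a reference law $\mu$ round by round. With probability $1-z_h$, emit an unsigned sample from the law proportional to $m_h$. Otherwise, choose uniformly a user $i\ge2$ who has not yet signed, and emit a sample from $\nu_{i,h}$ signed by $i$. If no such user remains, emit a signed dummy symbol; this can happen only when all $n$ rounds are signed.

Consider a transcript whose set $K$ of signed rounds has size $k\le n-1$. Under $\mu$, the choices of signers contribute the factor $(n-1-k)!/(n-1)!$. In the real process, for each $j\notin K$, the permutation places these signers in their rounds and the victim in round $j$ with probability $(n-1-k)!/n!$. All remaining factors agree, except that round $j$ has $u_{h_j}$ in place of $m_{h_j}/q$. So under input $x_1^0$, the density of the transcript with respect to $\mu$ is
$$\frac1n\sum_{j\notin K}\frac{q\,u_{h_j}(y_j)}{m_{h_j}(y_j)}.$$
This formula also holds for $k=n$, where the density is zero. The same holds for $x_1^1$ with $v$ in place of $u$.

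The hockey-stick divergence is therefore $\frac1n\mathbb E_\mu(\sum_jG_j)_+$. Here $G_j=0$ in signed rounds, and $G_j=q\frac{u_{h_j}-\lambda v_{h_j}}{m_{h_j}}(y_j)$ otherwise. Given the past, $G_j$ has the law of the variable $G$ in Lemma 4.7 for the pair $(u_{h_j},v_{h_j})$.

For $\lambda\in[1/p,p]$, replace $G_n,G_{n-1},\dots,G_1$, in this order, by independent copies of $\hat G$. At step $j$, condition on the first $j-1$ rounds and on $\hat G_{j+1},\dots,\hat G_n$. Lemma 4.7 shows that the expectation does not decrease. For other $\lambda$, both sides equal $(1-\lambda)_+$. Lemma 4.5 and Theorem 3.2 complete the proof. ∎
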